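# THE PRICE OF ONE PASS FOR SEMANTIC COVERAGE IN LONG-TERM MEMORY COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The semantic coverage of a compressed memory is the average, over the whole history, of each chunk's best clipped cosine similarity to a retained chunk. The SOMC framework uses this utility under full access but replaces it by a surrogate in the streaming setting, where the history is not yet known. We determine how much of the true coverage one pass can guarantee. Suppose embeddings have dimension $d$ and the budget holds $k\le\mathrm{poly}(d)$ chunks of equal cost. As $k$ crosses $d^{1/3}$, $d^{2/3}$ and $d$, the optimal approximation ratio passes through four regimes:

$$\Theta(\sqrt{k/d}),\qquad \Theta(d^{-1/3}),\qquad \Theta(k^{1/4}d^{-1/2}),\qquad \Theta(d^{-1/4}).$$

Reservoir sampling attains these ratios without reading any embedding. An algorithm that retains exponentially many chunks improves on it by at most a constant factor. We also find the optimal ratio for unequal token costs and prove an exact dimension-free law: if full access achieves coverage $v$, then one pass can guarantee $v^2-\epsilon$ but not $v^2+\epsilon$.

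## 1 INTRODUCTION

A long-running language-model agent must decide which parts of its history to keep. SOMC (Anonymous, 2027) treats this decision as submodular maximization under a token budget. Under full access, its utility includes *semantic coverage*, which asks that each chunk of the history resemble some retained chunk.

In the streaming regime, each arrival is both a candidate for retention and a new point to be covered. The objective therefore changes after chunks have been discarded. SOMC avoids this difficulty by substituting a fixed feature-saturation utility, and its streaming guarantee applies to the substituted objective. This leaves two questions about coverage itself:

- $\mathcal Q1$: *What fraction of the best full-access coverage can one pass guarantee, given the embedding dimension and the chunk granularity?*
- $\mathcal Q2$: *How much does it help to retain more chunks than the output budget allows?*

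Let $\beta$ bound the fraction of the budget used by one chunk, and put $k=\lfloor1/\beta\rfloor$. The answers depend on the following function $\gamma(k,d)$.

| Range of $k$ | $\gamma(k,d)$: optimal ratio for unrestricted costs | $\sqrt{\gamma(k,d)}$: optimal ratio for equal costs |
|---|---|---|
| $1\le k\le d^{1/3}$ | $k/d$ | $\sqrt{k/d}$ |
| $d^{1/3}\le k\le d^{2/3}$ | $d^{-2/3}$ | $d^{-1/3}$ |
| $d^{2/3}\le k\le d$ | $\sqrt k/d$ | $k^{1/4}d^{-1/2}$ |
| $d\le k\le\mathrm{poly}(d)$ | $d^{-1/2}$ | $d^{-1/4}$ |

Table 1: Optimal one-pass ratios with polynomial storage, up to constant factors.

We make three contributions.

- **The optimal ratio.** If token costs vary by a factor $\Delta$, the optimal ratio is $\Theta(\max\{\gamma,\sqrt{\gamma/\Delta}\})$. In particular, no streaming surrogate yields a dimension-free constant ratio for semantic coverage.
- **The geometry behind the regimes.** Up to constants, $\gamma$ is the smallest possible optimal coverage of a $d$-dimensional history by $k$ of its own chunks.
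- **The value of extra storage.** For equal costs, we prove the square law and determine the ratio for every storage size up to a factor $O(\sqrt{\log d})$.

## 2 RELATED WORK

### 2.1 STREAMING SUBMODULAR OPTIMIZATION

For a fixed monotone submodular function, one pass gives ratio $1/2-\epsilon$ under a cardinality constraint (Badanidiyuru et al., 2014; Kazemi et al., 2019), and $1/2$ is optimal (Feldman et al., 2023). Hajiaghayi et al. (2026) recently obtained the same ratio under a knapsack constraint. These algorithms evaluate the final objective during the pass, which is impossible here.

For objectives that average over the data, Badanidiyuru et al. sample an evaluation set in a preliminary pass. We know of no earlier determination of the one-pass ratio for semantic coverage.

Two of our ideas have standard precedents. Replacing a cluster center by a random member is familiar from $k$-means (Inaba et al., 1994). Hiding useful elements among decoys is familiar from streaming lower bounds (Norouzi-Fard et al., 2018).

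### 2.2 SPHERICAL CODES AND GEOMETRIC SUMMARIES

Our lower bound on coverage adapts two arguments about spherical codes. One is the moment method associated with Sidelnikov (1971) and Welch (1974). The other is modeled on Balla's theorem that a code with inner products at most $o(d^{-2/3})$ has only $(2+o(1))d$ points. We need versions for arbitrary distributions, where rare pairs may have large inner products.

Our extremal histories use concatenated versions of the quadratic-form codes of Kasami (1966). At one extreme, their parameters have the order of Sidelnikov's codes. We claim no novelty for the codes themselves. The large-storage algorithm uses the nearest-neighbor kernel construction of Yu et al. (2008).

## 3 PRELIMINARY

### 3.1 MEMORY COMPRESSION SETTING

A stream, fixed in advance, consists of chunks $x_1,\dots,x_n$. We identify each chunk with its unit embedding in $\mathbb R^d$, and embeddings may repeat. The budget is $B$, and every token cost lies in $[\beta B/\Delta,\beta B]$, where $\beta\le1$ and $\Delta\ge1$. Thus any $k=\lfloor1/\beta\rfloor$ chunks are feasible.

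An *$M$-chunk algorithm* makes one pass, retains at most $M$ chunks between arrivals, and outputs a feasible set of retained chunks. Our impossibility results allow it randomness, unlimited computation and unlimited side information, including all past embeddings. Our algorithms need no information about individual discarded chunks.

### 3.2 PROBLEM FORMULATION

With $[z]_+=\max\{z,0\}$, semantic coverage is

$$f(S)=\frac1n\sum_{i=1}^n\max_{y\in S}[\langle x_i,y\rangle]_+,\qquad f(\emptyset)=0. \tag{1}$$

Let $\mathrm{OPT}$ maximize $f$ among subsets of the stream with cost at most $B$. The *ratio* of an algorithm with output $S$ is the infimum of $\mathbb E f(S)/f(\mathrm{OPT})$ over streams.

Throughout, $P\ge1$ is a fixed integer. Constants in asymptotic notation depend only on $P$.

## 4 METHODOLOGY

### 4.1 OVERVIEW

A random sample has two guarantees. Its coverage is at least of order $\gamma$, because the embeddings lie in $d$ dimensions. With equal costs, its coverage is also at least of order $v^2$, where $v=f(\mathrm{OPT})$, because chunks that resemble a common center resemble each other. Its ratio is therefore at least of order $\max\{\gamma/v,v\}\ge\sqrt\gamma$.

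Our hard streams make both guarantees tight at once. They present the best centers among many decoys, before any of the chunks that those centers cover.

### 4.2 THE COVERAGE FLOOR

Define

$$\gamma=\gamma(k,d)=\max\Big\{\min\{k/d,\ d^{-2/3}\},\ \min\{\sqrt k/d,\ d^{-1/2}\}\Big\}. \tag{2}$$

This is the function in Table 1. It satisfies

$$1/d\le\gamma(k,d)\le d^{-1/2},\qquad \gamma(k,D)\le(d/D)\,\gamma(k,d)\quad\text{for }D\le d. \tag{3}$$

**Theorem 1 (Coverage Floor).** *In every stream, $k$ independent uniformly random chunks have expected coverage at least $\gamma/32$. Conversely, if $k\le d^P$, there is a stream in which every set of $k$ chunks has coverage $O(\gamma)$.*

The proof is in Appendix A.

### 4.3 ONE-PASS COMPRESSION WITH RESERVOIRS

The algorithm consists of $k$ independent one-element reservoirs (Vitter, 1985).

**Algorithm 1** RESERVOIR

**Require:** stream $x_1,x_2,\dots$ and granularity cap $\beta$
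**Ensure:** feasible retained memory $Q$

1. Create $k=\lfloor1/\beta\rfloor$ slots.
2. When $x_t$ arrives, overwrite each slot by $x_t$ independently with probability $1/t$.
3. On request, return the set $Q$ of chunks in the slots.

Put $\zeta=\max\{\gamma,1/\Delta\}$ and

$$\rho=\sqrt{\gamma\zeta}=\max\{\gamma,\sqrt{\gamma/\Delta}\}.$$

**Theorem 2 (Reservoir Guarantee).** RESERVOIR *never stores more than $B$ tokens. On every stream, and hence on every prefix,*

$$\mathbb E f(Q)\ \ge\ \max\Big\{\frac{\gamma}{32},\ \frac{f(\mathrm{OPT})^2}{1+2\Delta}\Big\}\ \ge\ \frac{\rho}{32}\,f(\mathrm{OPT}).$$

**Theorem 3 (Optimality).** *Let $k\le d^P$ and $\Delta$ be positive integers, and suppose*

$$M\le\max\{d^P,\ e^{d\zeta/320}\}.$$

*Every $M$-chunk algorithm has ratio $O(\rho)$, already for costs in $\{1,\Delta\}$ and budget $B=k\Delta$.*

Together these theorems answer $\mathcal Q1$. For equal costs, the impossibility holds up to $e^{d/320}$ retained chunks. Both proofs are in Appendix B.

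### 4.4 COMPRESSION WITH ADDITIONAL STORAGE

For $\mathcal Q2$, we take unit costs and $B=k$. When the dimension is unrestricted, the best guarantee has an exact form.

**Theorem 4 (Square Law).** *Let $\epsilon\in(0,1/2)$. There is an algorithm that retains $O(k\epsilon^{-2}\log(k/\epsilon))$ chunks and satisfies $\mathbb Ef(S)\ge f(\mathrm{OPT})^2-\epsilon$ in every dimension.*

*Conversely, fix $M$ and $v\in(0,1)$. In some dimension $d=O((M+k)/\epsilon)$, every $M$-chunk algorithm has a stream with $f(\mathrm{OPT})\ge v$ and $\mathbb Ef(S)\le v^2+\epsilon$.*

In a given dimension, storage helps only through the factor $M^{2/d}$.

**Theorem 5 (All Storage Sizes).** *Let $k\le d^P$, $d\ge2$ and $M\ge k$. The best ratio of an $M$-chunk algorithm is*

$$\Omega\big(\min\{1,M^{2/d}\sqrt\gamma\}\big)\qquad\text{and}\qquad O\big(M^{2/d}\sqrt{\gamma\log d}\big).$$

Thus a constant ratio requires $\gamma^{-(1/4-o(1))d}$ chunks, and $\gamma^{-d/4}$ suffice for large $d$. The algorithms in Theorems 4 and 5 finish with an exhaustive search over retained chunks. Appendix C contains the proofs.

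## 5 CONCLUSION

For polynomial budgets and storage, we have determined the optimal one-pass ratio for semantic coverage up to constant factors, for every spread of token costs. Random retention attains it. These are worst-case statements with unoptimized constants, and they do not rank methods on conversational benchmarks. We leave open the floor for $k$ superpolynomial in $d$ and the factor $\sqrt{\log d}$ in Theorem 5.

## REFERENCES

Anonymous. Efficient long-term memory compression for LLMs with submodular optimization. Submitted to *ICLR*, 2027.

A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. *KDD*, 2014.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

I. Balla. Preprint on spherical codes with inner products $o(d^{-2/3})$ and Tietäväinen's conjecture for binary codes.

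M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *J. ACM*, 2023.

M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

T. Kasami. Weight distribution formula for some class of cyclic codes. Technical report, University of Illinois, 1966.

E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. *ICML*, 2019.

R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.

A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. *ICML*, 2018.

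V. M. Sidelnikov. On mutual correlation of sequences. *Soviet Math. Doklady*, 1971.

J. S. Vitter. Random sampling with a reservoir. *ACM Trans. Math. Software*, 1985.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory*, 1974.

H. Yu, P. K. Agarwal, R. Poreddy, and K. R. Varadarajan. Practical methods for shape fitting and kinetic data structures using coresets. *Algorithmica*, 2008.

# APPENDIX

In proofs of asymptotic bounds, we assume that $d$ is sufficiently large in terms of $P$. Smaller $d$ are absorbed into the constants, since $\gamma\ge1/d$ and $k\le d^P$.

## A ANALYSIS OF THE COVERAGE FLOOR

### A.1 LOWER BOUND

Let $\mu$ be the uniform distribution on the stream. Let $F>0$ be the expected coverage of $k$ independent samples from $\mu$, and put $s=4F$. Define

$$A(x,y)=\langle x,y\rangle\,\mathbf 1[\langle x,y\rangle>s].$$

**Lemma 1.** *There is a distribution $\nu$ on the stream such that $\mathbb E_{Y\sim\nu}A(x,Y)\le2s/k$ for every $x$ in its support.*

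*Proof.* Let $Y_1,\dots,Y_k\sim\mu$ be independent, and put $F(x)=\mathbb E\max_j[\langle x,Y_j\rangle]_+$. By Markov's inequality, $G=\{x:F(x)\le2F\}$ has $\mu(G)\ge1/2$.

Fix $x\in G$. Again by Markov's inequality, all $k$ inner products $\langle x,Y_j\rangle$ are at most $s$ with probability at least $1/2$. Summing over the $k$ disjoint events that exactly one specified inner product exceeds $s$ gives

$$2F\ge F(x)\ge\frac k2\,\mathbb E_{Y\sim\mu}A(x,Y).$$

Let $\nu$ be $\mu$ conditioned on $G$. Since $\nu\le2\mu$, the claim follows. □

Let $X,Y\sim\nu$ be independent. Write $t=\langle X,Y\rangle$, with positive and negative parts $t_+$ and $t_-$. For every integer $j\ge1$,

$$\mathbb E t^j=\|\mathbb E X^{\otimes j}\|^2\ge0,\qquad \mathbb E t_+^j\le s^j+2s/k. \tag{4}$$

The second inequality uses Lemma 1 and $t\le1$. In particular, $\mathbb Et_-\le\mathbb Et_+\le3s$. Since the $d\times d$ matrix $\mathbb EXX^\top$ has trace one, we also have $\mathbb Et^2\ge1/d$.

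**Lemma 2.** $s\ge\frac18\min\{\sqrt k/d,\ d^{-1/2}\}$.

*Proof.* By (4), $\mathbb E|t|\le6s$ and $\mathbb E|t|^3\le2\,\mathbb Et_+^3\le2s^3+4s/k$. Cauchy–Schwarz gives

$$d^{-2}\le(\mathbb Et^2)^2\le\mathbb E|t|\;\mathbb E|t|^3\le12s^4+24s^2/k.$$

One of the last two terms is at least $1/(2d^2)$, which implies the claim. □

**Lemma 3.** $s\ge\frac18\min\{k/d,\ d^{-2/3}\}$.

*Proof.* We may assume $s\le1$. Fix $x$ in the support of $\nu$, and put

$$g(y)=[-\langle x,y\rangle]_+,\qquad a=\mathbb Eg(Y),\qquad b=\mathbb Eg(Y)^2.$$

The vector $w=\mathbb E[g(Y)Y]$ satisfies $\langle w,x\rangle=-b$. Let $Y'$ be an independent copy of $Y$. Since $\langle Y,Y'\rangle\le s+A(Y,Y')$,

$$b^2\le\|w\|^2\le sa^2+\mathbb E[g(Y)g(Y')A(Y,Y')]\le sa^2+\frac{2s}k\,b.$$

The last step uses $2g(Y)g(Y')\le g(Y)^2+g(Y')^2$, the symmetry of $A$, and Lemma 1. Hence $b\le\sqrt s\,a+2s/k$.

Averaging over $x\sim\nu$ gives $\mathbb Et_-^2\le3s^{3/2}+2s/k$. Adding the bound on $\mathbb Et_+^2$ from (4), we get

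$$1/d\le\mathbb Et^2\le4s^{3/2}+4s/k.$$

One of the last two terms is at least $1/(2d)$, which implies the claim. □

### A.2 EXTREMAL HISTORIES

An *$(N,\sigma)$-code*, with $\sigma\ge0$, is a set of $N$ unit vectors whose pairwise inner products are at most $\sigma$. Negative inner products are unrestricted.

**Lemma 4.** *If $2\le h\le q$ are powers of two, there is an $(hq^3,\,2/(hq))$-code in dimension $(h-1)q^2$.*

*Proof.* Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character, and let $H\subseteq\mathbb F_q$ be an additive subgroup of size $h$. For $a\in\mathbb F_q$, $b\in\mathbb F_{q^2}$ and a character $\varphi$ of $H$, define a unit vector with coordinates

$$\frac{\varphi(\lambda)\,\chi\big(\lambda(ax^{q+1}+bx+b^qx^q)\big)}{q\sqrt{h-1}},\qquad \lambda\in H\setminus\{0\},\quad x\in\mathbb F_{q^2}.$$

There are $hq^3$ parameter triples. For two distinct triples, the inner product equals the average of the numerator for their difference $(a,b,\varphi)\ne(0,0,1)$.

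If $a=b=0$, this average is $-1/(h-1)$. If $a=0$ and $b\ne0$, it is zero.

Suppose $a\ne0$. In characteristic two,

$$ax^{q+1}+bx+b^qx^q=a(x+b^q/a)^{q+1}+b^{q+1}/a.$$

The map $x\mapsto x^{q+1}$ takes the value zero once and each nonzero value of $\mathbb F_q$ exactly $q+1$ times. Therefore $\sum_x\chi(\lambda ax^{q+1})=-q$, and the average is

$$-\frac1{q(h-1)}\sum_{\lambda\in H\setminus\{0\}}\varphi(\lambda)\,\chi(\lambda b^{q+1}/a).$$

The summand is a character of $H$, so the sum is $h-1$ or $-1$. Every inner product is therefore at most $1/(q(h-1))\le2/(hq)$. □

We also use Weil's bound (Lidl & Niederreiter, 1997, Theorem 5.38). For a prime $r$ and a polynomial $g$ over $\mathbb F_r$ of degree $1\le j<r$,

$$\Big|\sum_{x\in\mathbb F_r}e^{2\pi ig(x)/r}\Big|\le(j-1)\sqrt r.$$

Let $\mathcal W(r,j)\subset\mathbb C^r=\mathbb R^{2r}$ consist of the vectors $(e^{2\pi ig(x)/r}/\sqrt r)_x$ with $\deg g\le j$ and $g(0)=0$. It is an $(r^j,(j-1)/\sqrt r)$-code. Fixing all coefficients except the linear one partitions it into $r^{j-1}$ orthonormal groups of size $r$.

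**Lemma 5.** *If $k\le d^P$, there is an $(N,\sigma)$-code in $\mathbb R^d$ with $N\le kd$ and $\sigma+k/N=O(\gamma(k,d))$.*

*Proof.* If $k\le d^{1/3}$, take an orthonormal basis.

If $d^{1/3}<k\le d$, put $\ell=\max\{k,d^{2/3}\}$, so that $\gamma=\sqrt\ell/d$. Choose a power of two $q\in(\sqrt\ell/4,\sqrt\ell/2]$. Let $h$ be the least power of two that is at least $\max\{2,d/(8\ell)\}$. Then $h\le\max\{2,d/(4\ell)\}\le q$ and $hq^2\le d$. Lemma 4 gives $\sigma\le64\gamma$ and $k/N\le512\gamma$.

If $d<k\le d^P$, take $\mathcal W(r,P+1)$ for a prime $r\in[d/4,d/2]$. Then $\sigma=O(d^{-1/2})$ and $k/N=O(1/d)$.

Finally, if $N>kd$, keep only $kd$ vectors. This makes $k/N=1/d\le\gamma$. □

*Proof of Theorem 1.* Lemmas 2 and 3 give $F=s/4\ge\gamma/32$. For the converse, stream the code of Lemma 5. Any $k$ of its vectors have coverage at most $k/N+\sigma$. □

## B ANALYSIS OF ONE-PASS COMPRESSION

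### B.1 APPROXIMATION ANALYSIS

Write $\mathrm{OPT}=\{o_1,\dots,o_K\}$ and $v=f(\mathrm{OPT})$. Assign each chunk with positive similarity to $\mathrm{OPT}$ to a most similar center. This gives disjoint clusters $C_1,\dots,C_K$. Put

$$w_i=\mu(C_i),\qquad m_i=\mathbb E_{X\sim\mu}\big[X\,\mathbf 1[X\in C_i]\big],\qquad \Lambda=\sum_i\|m_i\|.$$

Then $v=\sum_i\langle m_i,o_i\rangle\le\Lambda$. Empty clusters are omitted below.

**Lemma 6.** *From $\ell$ independent uniform chunks one can select at most $K$ whose expected coverage is at least $\Lambda^2/(1+K/\ell)$.*

*Proof.* For each cluster that is hit, select the first sample $Y_i$ in it. The coverage of the selected set is at least $\sum_{i\text{ hit}}\langle m_i,Y_i\rangle$.

Cluster $i$ is hit with probability $1-(1-w_i)^\ell\ge\ell w_i/(1+\ell w_i)$. Conditional on this event, $Y_i$ has mean $m_i/w_i$. The expected coverage is therefore at least

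$$\sum_i\frac{\|m_i\|^2}{w_i+1/\ell}\ge\frac{\Lambda^2}{1+K/\ell},$$

by Cauchy–Schwarz and $\sum_iw_i\le1$. □

*Proof of Theorem 2.* The slots hold independent uniform chunks of total cost at most $k\beta B\le B$. Also $K\le\Delta/\beta\le2\Delta k$. Theorem 1, Lemma 6 and monotonicity give the first inequality.

The maximum is at least $\gamma v/32$, since $v\le1$. It is also at least the geometric mean of its two terms, which is at least $v\sqrt{\gamma/(96\Delta)}$. These two bounds give the second inequality. □

### B.2 HARD STREAMS

A *$(T,K,g,\xi)$-selector*, with $g>0$ and $\xi\ge0$, consists of unit vectors $a_{t,i}$ and $b_{t,i}$, for $t\in[T]$ and $i\in[K]$, such that

$$\langle b_{t,i},a_{t,i}\rangle\ge g,\qquad \langle b_{t,i},a_{t',i'}\rangle\le0\ \ (t\ne t'),\qquad \langle b_{t,i},b_{t,i'}\rangle\le\xi\ \ (i\ne i').$$

**Lemma 7.** *Suppose there are such a selector in $\mathbb R^{d_1}$ and an $(N,\sigma)$-code $Z$ in $\mathbb R^{d_2}$, where $d_1+d_2\le d$ and $K\le B=k\Delta$. Let $\alpha\in(0,1]$ and $\kappa\in(0,1)$.*

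*Every $M$-chunk algorithm has a stream with $f(\mathrm{OPT})\ge(1-\kappa)\alpha g$ on which, with probability at least $1-M/T$,*

$$f(S)\le U+\kappa,\qquad\text{where }U=\alpha^2\big(\xi+\min\{1,k/K\}\big)+\sigma+k/N.$$

*Consequently its ratio is at most $M/T+U/(\alpha g)$.*

*Proof.* The first phase presents all vectors $(a_{t,i},0)$, each at cost $1$. At its end, the retained chunks meet at most $M$ of the $T$ groups. Hence some fixed group $t$ is met with probability at most $M/T$.

For this $t$, the second phase presents

$$y_{i,z}=\big(\alpha b_{t,i},\ \sqrt{1-\alpha^2}\,z\big),\qquad i\in[K],\quad z\in Z,$$

each at cost $\Delta$. Repeat these vectors equally often, so that the first phase is at most a $\kappa$ fraction of the stream. Group $t$ is feasible and has coverage at least $(1-\kappa)\alpha g$.

Suppose the algorithm retained no member of group $t$. Its first-phase chunks then have nonpositive similarity to every $y_{i,z}$. Its output contains at most $k$ second-phase chunks, and

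$$\langle y_{i,z},y_{i',z'}\rangle\le\alpha^2\big(\xi+\mathbf 1[i=i']\big)+\sigma+\mathbf 1[z=z'].$$

These chunks use at most $k$ indices $i'$ and at most $k$ codewords $z'$. Their average coverage of the second phase is therefore at most $U$. The first phase contributes at most $\kappa$.

For the ratio, use $f(S)\le f(\mathrm{OPT})$ on the exceptional event and let $\kappa\to0$. □

**Lemma 8.** *Let $u_{t,i}\in\mathbb R^D$ be unit vectors whose inner products are at most $\sigma'\ge0$ for distinct members of a group, and at most $\eta\in[0,1)$ across groups. Then there is a $(T,K,(1-\eta)/2,\sigma'+\eta^2)$-selector in $\mathbb R^{D+1}$.*

*Proof.* Take

$$a_{t,i}=\frac{(u_{t,i},1)}{\sqrt2},\qquad b_{t,i}=\frac{(u_{t,i},-\eta)}{\sqrt{1+\eta^2}}.$$

Then $\langle b_{t,i},a_{t',i'}\rangle=(\langle u_{t,i},u_{t',i'}\rangle-\eta)/\sqrt{2+2\eta^2}$, which gives the first two conditions. The third follows from $\langle b_{t,i},b_{t,i'}\rangle=(\langle u_{t,i},u_{t,i'}\rangle+\eta^2)/(1+\eta^2)$. □

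*Proof of Theorem 3.* Put $D=\lfloor d/3\rfloor\ge d/4$, $T=Md$ and $E=e^{d\zeta/320}$. Since $k\le D^{2P}$, Lemma 5 and (3) give a code $Z\subset\mathbb R^D$ with $N\le kd$ and $\sigma+k/N=O(\gamma)$. We construct a selector in $\mathbb R^{D+1}$ with

$$g\ge1/4,\qquad \xi+k/K=O(\zeta). \tag{5}$$

*Case 1: $E\ge d^P$.* Let $K=\min\{k\Delta,N\}$. Form $T$ groups by applying independent uniformly random orthogonal maps to $K$ vectors of $Z$, and put $\eta=\sqrt\zeta/2$.

A uniform unit vector in $\mathbb R^D$ has inner product above $\eta$ with a fixed unit vector with probability at most $e^{-D\eta^2/2}$ (Ball, 1997, Lemma 2.2). Here this is at most $E^{-10}$. Each of $M,k,d$ is at most $E$, so there are at most $(TK)^2\le E^8$ pairs. Some choice of maps therefore makes all cross-group inner products at most $\eta$.

Apply Lemma 8 with $\sigma'=\sigma$. Since $k/K\le1/\Delta+k/N$, we obtain (5).

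*Case 2: $E<d^P$.* Now $M\le d^P$ and $\gamma\le\zeta=O(\log d/d)$. By (2), this forces $\gamma=k/d$.

Choose a prime $r\in[D/4,D/2]$. The code $\mathcal W(r,P+3)$ contains $r^{P+2}\ge T$ orthonormal groups. Take $K=\min\{k\Delta,r\}$ vectors from each of $T$ groups, and apply Lemma 8 with $\sigma'=0$ and $\eta=(P+2)/\sqrt r\le1/2$. Since $\eta^2=O(1/d)$ and $k/K\le1/\Delta+k/r$, we again obtain (5).

In both cases, Lemma 7 with $\alpha=\sqrt{\gamma/\zeta}\le1$ bounds the ratio by

$$\frac1d+O\Big(\frac{\alpha^2\zeta+\gamma}{\alpha}\Big)=O(\sqrt{\gamma\zeta})=O(\rho).\qquad\square$$

## C ANALYSIS OF ADDITIONAL STORAGE

Costs are now $1$, so $|\mathrm{OPT}|\le k$. We keep the notation of Appendix B.1.

**Lemma 9.** *Suppose an algorithm ends with at most $\ell$ candidate chunks. With $L=O(k\delta^{-2}\log(\ell+1))$ further reservoirs, it can output at most $k$ candidates whose expected coverage is within $\delta$ of the best such subset.*

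*Proof.* Run the new reservoirs independently of the candidates, and output the subset that best covers their contents.

Condition on the candidates. There are at most $(\ell+1)^k$ subsets, and each estimated coverage is an unbiased average of $L$ independent variables in $[0,1]$. By Hoeffding's lemma and the standard maximal inequality, the expected largest estimation error is at most

$$\sqrt{\frac{\log(2(\ell+1)^k)}{2L}}.$$

The expected loss is at most twice this quantity. □

*Proof of Theorem 4.* Keep $\ell=\lceil2k/\epsilon\rceil$ reservoirs as candidates. By Lemma 6, their best subset of size at most $k$ has expected coverage at least $f(\mathrm{OPT})^2-\epsilon/2$. Apply Lemma 9 with $\delta=\epsilon/2$.

For the converse, let $T=\lceil4M/\epsilon\rceil$ and $N=\lceil4k/\epsilon\rceil$. Orthonormal vectors $a_{t,1}=b_{t,1}$ form a $(T,1,1,0)$-selector, and an orthonormal basis of $\mathbb R^N$ is an $(N,0)$-code. Choose $\kappa>0$ so small that $\alpha=v/(1-\kappa)$ satisfies $\alpha\le1$ and $\alpha^2+\kappa\le v^2+\epsilon/2$. Lemma 7 gives $f(\mathrm{OPT})\ge v$ and

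$$\mathbb Ef(S)\le M/T+\alpha^2+k/N+\kappa\le v^2+\epsilon.\qquad\square$$

*Proof of Theorem 5.*

*Algorithm.* Put $M'=\min\{M,\gamma^{-d/4}\}$. We need ratio $\Omega((M')^{2/d}\sqrt\gamma)$. If $M'\le10^d$, Theorem 2 suffices.

Otherwise put $\theta=10(M')^{-1/d}<1$. Fix a $\theta$-net of the ball of radius two with at most $(5/\theta)^d=M'/2^d$ points. For each net point, retain the nearest chunk seen so far. Also run RESERVOIR. All these chunks are candidates.

Consider an optimal center $o_i$ with $m_i\ne0$, and put $u=m_i/\|m_i\|$. Some net point equals $o_i+u+e$ with $\|e\|\le\theta$. Write its retained chunk as $y_i=o_i+h$. Since $y_i$ is at least as close to this net point as $o_i$ is, $\|u+e-h\|^2\le\|u+e\|^2$. Hence

$$\langle u,h\rangle\ge\|h\|^2/2-\theta\|h\|\ge-\theta^2/2.$$

The chunks $y_i$ therefore have coverage at least $\sum_i\langle m_i,y_i\rangle\ge v-\theta^2\Lambda/2$. If $\Lambda\le v/\theta^2$, this is at least $v/2$.

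If $\Lambda>v/\theta^2$, Theorem 1 and Lemma 6 show that the reservoirs have expected coverage at least

$$\max\{\gamma/32,\ \Lambda^2/2\}\ge\Lambda\sqrt\gamma/8\ge v\sqrt\gamma/(8\theta^2).$$

In both cases the best candidate subset has the required expected coverage. That expectation is also at least $\gamma/32$, so Lemma 9 with $\delta=\gamma/64$ preserves half of it. Since $\log M'=O(d\log d)$, all the reservoirs together hold $\mathrm{poly}(d)\le M'/2$ chunks. The total storage is at most $M$.

*Impossibility.* We may assume $M^{2/d}\le\sqrt d$, since otherwise the bound is trivial. Put $d_2=\lfloor d/\log d\rfloor$, $d_1=d-d_2$, $T=Md$ and $\theta=T^{-1/(d_1-2)}$. Lemma 5 and (3) give a code in $\mathbb R^{d_2}$ with $\sigma+k/N=O(\gamma\log d)$.

By volume comparison, a maximal $\theta$-separated subset of the unit ball in $\mathbb R^{d_1-2}$ has at least $\theta^{-(d_1-2)}=T$ points. Lift $T$ of them to the upper unit hemisphere in $\mathbb R^{d_1-1}$. Distances do not decrease, so all pairwise inner products are at most $1-\theta^2/2$. Lemma 8 gives a selector with $K=1$ and $g=\theta^2/4$. Its third condition is vacuous, so we may take $\xi=0$.

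Lemma 7 with $\alpha=\sqrt{\gamma\log d}\le1$ bounds the ratio by $1/d+O(\theta^{-2}\sqrt{\gamma\log d})$. Finally, because $M^{2/d}\le\sqrt d$,

$$\theta^{-2}=\big((Md)^{2/d}\big)^{1+O(1/\log d)}=O(M^{2/d}).\qquad\square$$
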